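# A Short Convergence Proof for General Exponential Penalty Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans and Gould showed that a nonlinear program can be solved through a sequence of exponential penalty functions whose unconstrained maximizers are all feasible. Their theorem assumes continuous data, a compact feasible set with a strictly feasible point, a growth condition on the objective, and lower semi-continuity of the constraint mapping. We give a short, self-contained proof under the same assumptions. It rests on a one-line estimate, uses no stability theorem for the optimal value, and specifies the exponents explicitly. The same estimate gives their results on near-feasible maximizers when a slightly relaxed feasible set is compact.

## I. Introduction

Let $f,g_1,\ldots,g_m$ be real-valued functions on $R^n$. The program to be solved is

$$
(P_0)\qquad \max f(x)\quad\text{subject to}\quad g_j(x)\le 0,\quad j=1,\ldots,m.
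$$

Penalty methods, as in Zangwill [7] and Fiacco and McCormick [5], replace $(P_0)$ by a sequence of unconstrained problems. Evans and Gould [3] studied the family

$$
P(x;\alpha,\beta,\delta)=f(x)-\beta\sum_{j=1}^m h(g_j(x)+\delta)^{\alpha}, \tag{1.1}
$$

for which the model case is $h=\exp$. Their principal result [3, Theorem 3.3] concerns positive weights $\beta$ and shifts $\delta$ tending to zero. Under the compactness, growth, strict feasibility and continuity hypotheses recalled in Section III, the exponents $\alpha$ can be chosen so that the maximizers of (1.1) are feasible and their limit points solve $(P_0)$.

The proof in [3] has two parts. The first confines the maximizers to the feasible set by a chain of estimates on quotients, in which the exponent is enlarged several times. The second compares $(P_0)$ with tightened programs and appeals to the stability theory of [2]. A parallel development handles near-feasible maximizers.

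We keep the plan of first locating the maximizers and then comparing objective values. For the first part, we factor the growth bound on $f$ out of a single penalty term. This treats the feasible and near-feasible cases together. For the second part, we compare with points near one optimal solution, so no stability theorem is required. The complete proof of the principal result consists of (3.1)–(3.3), Lemma 3.1, and the paragraph proving Theorem 3.3. Section V gives a fuller comparison with earlier work.

Our notation is as follows:

a) $S_b=\{x\in R^n: g_j(x)\le b_j,\ j=1,\ldots,m\}$ for $b\in R^m$;

b) $B=\{b: S_b\ne\emptyset\}$, and $S$ is the mapping $b\mapsto S_b$ on $B$;

c) $f_{sup}(b)=\sup\{f(x):x\in S_b\}$ for $b\in B$;

d) $e=(1,\ldots,1)\in R^m$.

## II. Stability and the Class of Penalty Functions

The mapping $S$ is *lower semi-continuous at* $0$ if

$$
\operatorname{dist}(x,S_b)\to0\quad\text{as } b\to0 \text{ in } B,\qquad\text{for each }x\in S_0. \tag{2.1}
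$$

The form of the definition that asks for uniformity in $x$ clearly implies (2.1). So does the criterion quoted in [3], that $S_0$ be the closure of the set of strictly feasible points, because each such point lies in $S_b$ for all $b$ near $0$.

**Definition** (Evans and Gould [3]): The function (1.1) is a *general exponential penalty function* when $\alpha\ge1$, $\beta>0$, $\delta\ge0$, and $h:R\to R$ is continuous and strictly increasing, with

i) $h(\xi)\to\infty$ as $\xi\to\infty$;

ii) $h(0)=1$;

iii) $h(g_j(x))>0$ for all $x$ and $j$.

The examples in [3] are $h=\exp$ and, when the $g_j$ are bounded below, $h(\xi)=1+\xi/K$ with $K$ large. In the second example the exponents are restricted to odd integers. Such restrictions cause no difficulty, since our only requirement on $\alpha$ will be a lower bound.

## III. Location and Convergence of the Maximizers

From now on we adopt the standing assumptions of [3].

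**A-1.** $P$ is a general exponential penalty function.

**A-2.** The functions $f,g_1,\ldots,g_m$ are continuous, and $S_0$ is nonempty and compact.

**A-3.** For some $a\ge1$, each ratio $f(x)/h(g_j(x))^a$ is bounded above on $R^n$.

By A-2 and A-3 we may fix an optimal solution $x^*$ of $(P_0)$ and a constant $M>0$ with

$$
f\le M\,h(g_j)^a\ \text{ on } R^n \text{ for every } j,\qquad f\ge -M\ \text{ on } S_0. \tag{3.1}
$$

We write $P(x)$ when the parameters are understood, and "maximizer" always means a global maximizer over $R^n$. The terms $h(g_j+\delta)^\alpha$ are positive everywhere and at most $1$ on $S_{-\delta e}$. Hence

$$
P\le f\ \text{ on } R^n,\qquad P\ge f-m\beta\ \text{ on } S_{-\delta e}. \tag{3.2}
$$

In particular, any maximizer $\bar x$ of $P$ satisfies

$$
f(\bar x)\ge P(\bar x)\ge P(y)\ge f(y)-m\beta\qquad\text{for all } y\in S_{-\delta e}. \tag{3.3}
$$

In the following lemma, $\tau$ is the constraint violation that we are willing to tolerate. The main theorem uses $\tau=0$.

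**LEMMA 3.1:** Let $\beta>0$ and $\delta,\tau\ge0$, with $\delta+\tau>0$. Suppose $S_{-\delta e}$ is nonempty and $S_{\tau e}$ is compact. If

$$
h(\delta+\tau)^{\alpha-a}\ \ge\ m+2M/\beta, \tag{3.4}
$$

then $P(\cdot\,;\alpha,\beta,\delta)$ has a maximizer, and all its maximizers lie in $S_{\tau e}$. Since $h(\delta+\tau)>1$, condition (3.4) holds for all sufficiently large $\alpha$.

**PROOF:** Let $x\notin S_{\tau e}$. Pick $j$ with $g_j(x)>\tau$, and put $u=h(g_j(x)+\delta)$. Then $u>h(\delta+\tau)>1$, and $f(x)\le Mu^a$ by (3.1) and the monotonicity of $h$. Condition (3.4) forces $\alpha>a$, so $\beta u^{\alpha-a}>m\beta+2M$. Keeping only the $j$-th penalty term, we obtain

$$
P(x)\ \le\ u^a\,(M-\beta u^{\alpha-a})\ <\ -u^a\,(M+m\beta)\ <\ -M-m\beta. \tag{3.5}
$$

On the other hand, any $y\in S_{-\delta e}\subseteq S_0\subseteq S_{\tau e}$ has $P(y)\ge -M-m\beta$, by (3.1) and (3.2). Thus the maximum of the continuous function $P$ on the compact set $S_{\tau e}$ exceeds every value of $P$ outside that set. Q.E.D.

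We first treat feasible maximizers. The next two results are Theorems 3.2 and 3.3 of [3], and their proofs are independent of each other. Throughout the rest of this section, $\{\beta_k\}$ is any positive sequence tending to $0$.

**THEOREM 3.2:** Suppose $S$ is lower semi-continuous at $0$ and $S_{-\bar d e}\neq\emptyset$ for some $\bar d>0$. For each $\varepsilon>0$ there is a $d>0$ such that the following hold whenever $0<\delta<d$.

i) For each $k$ and all sufficiently large $\alpha_k$, the function $P(\cdot\,;\alpha_k,\beta_k,\delta)$ has a maximizer, and all its maximizers lie in $S_0$.

ii) For any exponents $\alpha_k$ and corresponding maximizers $x_k\in S_0$, the sequence $\{x_k\}$ has a limit point. Each limit point $v$ lies in $S_0$ and satisfies $f_{sup}(0)-\varepsilon\le f(v)\le f_{sup}(0)$.

**PROOF:** By (2.1) at $x^*$ and the continuity of $f$, there is a $d\in(0,\bar d]$ such that, for $0<\delta<d$, the set $S_{-\delta e}$ contains a point $y$ with $f(y)\ge f(x^*)-\varepsilon$. Lemma 3.1 with $\tau=0$ gives i). By (3.3) and the feasibility of $x_k$,

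$$
f(x^*)-\varepsilon-m\beta_k\le f(x_k)\le f(x^*).
$$

Since $S_0$ is compact and $f$ is continuous, ii) follows. Q.E.D.

Letting the shift tend to zero removes the error $\varepsilon$. This is the main theorem.

**THEOREM 3.3:** Suppose $S$ is lower semi-continuous at $0$. Let $\delta_k\to0$, where $\delta_k>0$ and $S_{-\delta_k e}\ne\emptyset$ for each $k$. Choose any exponents satisfying

$$
\alpha_k\ \ge\ a+\frac{\log(m+2M/\beta_k)}{\log h(\delta_k)}. \tag{3.6}
$$

Then

i) $P(\cdot\,;\alpha_k,\beta_k,\delta_k)$ has a maximizer, and all its maximizers lie in $S_0$;

ii) for any choice of maximizers $x_k$, we have $f(x_k)\to f_{sup}(0)$;

iii) $\{x_k\}$ has a limit point, and every limit point solves $(P_0)$.

**PROOF:** Condition (3.6) is (3.4) with $\tau=0$, so Lemma 3.1 gives i). By (2.1) there are points $y_k\in S_{-\delta_k e}$ with $y_k\to x^*$. By (3.3) and the feasibility of $x_k$,

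$$
f(y_k)-m\beta_k\le f(x_k)\le f(x^*).
$$

The left side tends to $f(x^*)$, which gives ii). Compactness of $S_0$ and continuity of $f$ then give iii). Q.E.D.

The other case of interest is $\delta=0$ and $\tau>0$, in which the maximizers may be slightly infeasible. Strict feasibility and lower semi-continuity are then replaced by compactness of a relaxed feasible set. The next statement contains Theorem 3.5 and Corollary 3.6 of [3].

**THEOREM 3.4:** Suppose $S_{\bar\tau e}$ is compact for some $\bar\tau>0$, and let $0<\tau_k\le\bar\tau$. Let $x_k\in S_{\tau_k e}$ be a maximizer of $P(\cdot\,;\alpha_k,\beta_k,0)$; by Lemma 3.1, one exists whenever $\alpha_k$ is sufficiently large. Then $\{x_k\}$ has a limit point, and the following hold.

i) For each $\varepsilon>0$ there is a $d\in(0,\bar\tau)$, independent of the sequences, such that if $\tau_k=\tau<d$ for all $k$, then every limit point $v$ lies in $S_{\tau e}$ and satisfies $f_{sup}(0)\le f(v)\le f_{sup}(0)+\varepsilon$.

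ii) If $\tau_k\to0$, every limit point solves $(P_0)$.

**PROOF:** Limit points exist because $S_{\bar\tau e}$ is compact. Taking $\delta=0$ and $y=x^*$ in (3.3) gives $f(x_k)\ge f(x^*)-m\beta_k$, so every limit point $v$ has $f(v)\ge f(x^*)$. If $\tau_k\to0$, continuity of the $g_j$ makes $v$ feasible, and ii) follows.

For i), consider the compact sets $\{x\in S_{te}: f(x)\ge f(x^*)+\varepsilon\}$, $0<t<\bar\tau$. They are nested, and their intersection is empty because $x^*$ is optimal. Hence one of them is empty, say the one with $t=d$. If $\tau_k=\tau<d$, then $v\in S_{\tau e}\subseteq S_{de}$, so $f(v)<f(x^*)+\varepsilon$. Q.E.D.

## IV. Bounds for the Value and the Exponent

Under the hypotheses of Lemma 3.1, including (3.4), the lemma and (3.3) show that every maximizer $\bar x$ satisfies

$$
f_{sup}(-\delta e)-m\beta\ \le\ f(\bar x)\ \le\ f_{sup}(\tau e).
$$

This explains the two kinds of hypothesis in Section III. For $\tau=0$ the bound involves only tightened constraints, and for $\delta=0$ it involves only relaxed ones.

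The exponent required by (3.4) can be asymptotically the least possible as $\beta\to0$ with $\delta$ fixed.

**Example:** Take $n=m=1$, $f(x)=g_1(x)=x^2-1$, $h=\exp$, $\tau=0$, and a fixed $\delta\in(0,1)$. We may use $a=M=1$, and (3.4) becomes

$$
\alpha\ge1+\delta^{-1}\log(1+2/\beta).
$$

In the variable $t=x^2-1$, the penalty function is $t-\beta\exp(\alpha(t+\delta))$. It is strictly concave and tends to $-\infty$ as $t\to\infty$. Its maximizer is therefore feasible exactly when the derivative at $t=0$ is nonpositive, that is, when

$$
\alpha\delta+\log\alpha\ge\log(1/\beta).
$$

As $\beta\to0$, both thresholds for $\alpha$ are asymptotic to $\delta^{-1}\log(1/\beta)$.

## V. Relationship to Earlier Proofs

The penalty functions and the convergence theorems are due to Evans and Gould [3]. So are the comparison (3.3) and the idea of testing outside points against one point of $S_{-\delta e}$. The final passage to limit points is standard in penalty theory [5], [7]. Comparing with a sequence $y_k\to x^*$ is the usual recovery sequence device of epi-convergence, a theory applied to optimization algorithms by Attouch and Wets [1]. No theorem from these sources is used above.

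The argument is simpler than that of [3] in three respects.

a) The line (3.5) replaces the chain of quotient estimates, with its three auxiliary thresholds, doubled exponent, and further enlargement to make a denominator positive. It also yields the formula (3.6).

b) One lemma replaces the two separately proved Lemmas 3.1 and 3.4 of [3], which are its cases $\tau=0$ and $\delta=0$.

c) The semi-continuity theorems for $f_{sup}$ from [2] are not needed, nor are optimal solutions of perturbed programs.

Related later papers include Evans and Gould [4], on the existence of penalty function maximizers, and Murphy [6], on exponential penalties. We have not been able to consult these two papers. Our comparison is with [3], which contains the only earlier proof in this generality known to us.

Finally, in relating their functions to the exterior penalties of [5], Evans and Gould state two results for $\beta=1/\alpha$ without proof [3, Lemmas 5.1 and 5.2]. These are the cases $\tau=0$ and $\delta=0$ of the following.

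**COROLLARY 5.1:** Let $\delta,\tau\ge0$ with $\delta+\tau>0$, and suppose $S_{-\delta e}$ is nonempty and $S_{\tau e}$ is compact. For all sufficiently large $\alpha$, the function $P(\cdot\,;\alpha,1/\alpha,\delta)$ has a maximizer, and all its maximizers lie in $S_{\tau e}$.

**PROOF:** Condition (3.4) now reads $h(\delta+\tau)^{\alpha-a}\ge m+2M\alpha$. This holds for all large $\alpha$, since $h(\delta+\tau)>1$. Q.E.D.
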